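# Root Observable Operator Models and the Exponent of a Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal observable operator model (OOM) of a stochastic process is spanned by the conditional distributions of its future. The canonical norm observable operator model (NOOM) of Zhao and Jaeger is spanned by their square roots. We ask what singles out the square: for which $q>0$ do the $q$-th roots span a finite-dimensional space?

For every process the answer is no $q$, every $q$, or exactly $q_0,q_0/2,q_0/3,\dots$ for one number $q_0$, the *exponent* of the process. Every positive real number is an exponent. For a stationary process over $\ell$ symbols, however, a finite exponent is an integer not exceeding $\ell^2-2$. For stationary binary processes it is therefore 1 or 2, the values belonging to OOMs and NOOMs, and both occur.

Given an OOM, finite-dimensionality of the $q$-th root space is decidable for odd $q$ and undecidable for even $q$. For hidden Markov models it is decidable in both cases.

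## 1 Introduction and Overview

OOMs (Jaeger, 2000) generalize hidden Markov models (HMMs) by allowing signed matrix entries, at the risk of negative "probabilities". Zhao and Jaeger (2010) removed this risk by computing probabilities as squared norms. They also attached to every process a canonical NOOM, built from square roots of probabilities. The correctness argument for their learning algorithm presupposes that this canonical model is finite-dimensional. They do not determine when it is.

Their construction works equally well with $q$-th roots and the $L^q$ norm. Every process thus has a family of state spaces $\mathcal D_q$, in which $\mathcal D_1$ carries the minimal OOM and $\mathcal D_2$ the canonical NOOM. Could cube roots, or roots of order $\sqrt2$, give finite models of processes that OOMs miss? We obtain three answers.

- The finite-dimensional members of the family are governed by a single number, the exponent (Theorem 1).
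- Stationarity imposes a Fermat equation on the exponent. Consequently, no choice of $q$ reaches a stationary process outside the OOM class. Over two symbols, the only values $q\ge1$ that give more than finite automata are 1 and 2 (Theorem 2).
- The exponent of an OOM is computable up to a factor of 2, and that factor is not computable (Theorem 3).

Several lines of earlier work are related. Adhikary et al. (2021) compare NOOMs with HMMs and Born machines, and square-root encodings underlie the quantum simulators of Gu et al. (2012). Aaronson (2004) asks why quantum theory uses the 2-norm, for single norm-preserving maps. Roots of densities are the $\alpha$-representations of information geometry. Nagaoka (2017) shows that a model on a finite set which is an $\alpha$-family for two values of $\alpha$ is equivalent to a simplex. There the roots must fill an open part of a linear space, whereas here they need only lie in one.

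On the algebraic side, Zannier (2000) treats roots of linear recurrences under an arithmetic hypothesis, with a free choice of signs. Bell and Smertnig (2021) characterize unambiguous weighted automata by the entrywise power $-1$, and we borrow their linear hull. Park (2026) obtains an obstruction to finite rank for irrational powers of polynomial kernels on spheres, by passing to an analytic arc. Lemma 2 below is a statement of the same kind for arbitrary kernels. To our knowledge, Theorems 1–3 are new.

Section 2 defines the spaces $\mathcal D_q$. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes. One computation is deferred to Appendix A.

## 2 A Review of the Canonical Construction

### 2.1 Root models

Let $O$ be an alphabet of $\ell\ge2$ symbols, and let $P(\bar a)$ be the probability that the process begins with $\bar a\in O^*$. We write $\mathbb N=\{1,2,\dots\}$. Let $P_{\bar a}$ be the measure on $O^{\mathbb N}$ that gives the cylinder $[\bar x]$ mass $P(\bar a\bar x)$.

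Fix a probability measure $\nu=\sum c_{\bar a}P_{\bar a}$ with all $c_{\bar a}>0$. If $P$ is stationary, then $P_{\bar a}\le P$ and we take $\nu=P$ instead. In both cases
$$K(\bar a,\omega):=\frac{dP_{\bar a}}{d\nu}(\omega)$$
is bounded in $\omega$.

**Definition 1** *For $q>0$, put $u_{\bar a}:=K(\bar a,\cdot)^{1/q}$ and $u_0:=u_\epsilon$. The* root space *$\mathcal D_q$ is the linear span of the* states *$u_{\bar a}$ in $L^q(\nu)$.*

The dimension of $\mathcal D_q$ does not depend on the choice of $\nu$. Let $J_b$ be the density of $E\mapsto\nu(bE)$ with respect to $\nu$, and define
$$(\varphi_bf)(\omega):=J_b(\omega)^{1/q}f(b\omega).$$
A change of variables gives
$$\varphi_bu_{\bar a}=u_{\bar ab},\qquad \sum_{b\in O}\|\varphi_bf\|_q^q=\|f\|_q^q,\qquad P(\bar a)=\|\varphi_{\bar a}u_0\|_q^q, \tag{1}$$
where $\varphi_{a_1\dots a_n}=\varphi_{a_n}\cdots\varphi_{a_1}$.

For $q=1$ this is the minimal OOM. For $q=2$, martingale convergence yields
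$$\langle u_{\bar a},u_{\bar b}\rangle=\lim_{n\to\infty}\sum_{\bar x\in O^n}\sqrt{P(\bar a\bar x)P(\bar b\bar x)},$$
so $\mathcal D_2$ is isometric to the space $\mathcal D^p$ of Zhao and Jaeger.

Powers of kernels are always taken entrywise. Since $K$ has countably many rows, $\mathcal D_q$ is finite-dimensional exactly when $K^{1/q}$ has finite rank after a null set of columns is deleted.

### 2.2 Renewal examples

Concatenate independent blocks $a^nb$, drawn with probabilities $\pi_n$ ($n\ge0$). Every $P_{\bar a}$ is a multiple of some
$$P_{a^i}=\sum_j\pi_{i+j}\,\delta_{a^jb}\otimes P,$$
whose summands are mutually singular. Hence $\dim\mathcal D_q$ is the rank of the Hankel matrix $(\pi_{i+j}^{1/q})$. It is finite exactly when $\pi_n^{1/q}$ is a linear recurrence sequence (LRS). We use the standard fact that
$$\text{an LRS asymptotic to }C\lambda^nn^\gamma\ (C,\lambda>0)\text{ has }\gamma\in\{0,1,2,\dots\}. \tag{2}$$

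- If $\pi_n\propto2^{-n}(n+1)^{q_0}$ with $q_0>0$, then $\dim\mathcal D_q<\infty$ exactly when $q_0/q\in\mathbb N$.
- If $\pi_n\propto1/n!$, no $\mathcal D_q$ is finite-dimensional, because the earliest term would dominate any recurrence.
- The two-dimensional NOOM "probability clock" of Zhao and Jaeger has $\pi_n\propto0.6^n\cos^2(n\vartheta+\gamma)$, where $\cos\vartheta=0.8\cos(0.6)/\sqrt{0.6}$. This number is transcendental, so $\vartheta/\pi$ is irrational. A recurrence for $\sqrt{\pi_n}$ would give a nontrivial identity $\sum_ic_i|\cos(t+i\vartheta)|=0$ for all real $t$. The summands have corners at different points, so no such identity exists. Thus $\dim\mathcal D_2=\infty$.

## 3 The Exponent of a Process

We call a finite transition-emission HMM *unambiguous* if its hidden path is almost surely a function of the infinite output sequence.

**Theorem 1** *For every process, exactly one of the following holds.*

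*(a) No $\mathcal D_q$ is finite-dimensional.*

*(b) There is a number $q_0>0$ such that $\dim\mathcal D_q<\infty$ if and only if $q_0/q\in\mathbb N$.*

*(c) Every $\mathcal D_q$ is finite-dimensional.*

*Case (c) holds if and only if the process has an unambiguous HMM.*

The *exponent* is $q_0$ in case (b) and $\infty$ in case (c). By Subsection 2.2, every $q_0>0$ occurs. We first study powers of an arbitrary kernel and then return to processes.

### 3.1 Entrywise powers of a kernel

A kernel on $A\times B$ has finite rank if it has a *presentation* $F(\alpha(a),\beta(b))$, with $F$ bilinear and $\alpha,\beta$ taking values in finite-dimensional spaces. Several kernels can share $\alpha,\beta$ by concatenation. A nonnegative kernel is *elementary* if finitely many rectangles of rank at most one cover $A\times B$. All its positive powers then have finite rank.

Varieties are complex, and closures of the images of $\alpha,\beta$ are Zariski closures. A polynomial identity on a rectangle persists on the product $X\times Y$ of the corresponding closures. Splitting the rectangle into finitely many pieces makes $X$ and $Y$ irreducible. We write $X^\circ$ for a smooth, dense, affine open subset of $X$.

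We use two published results.

- On an irreducible variety, the nowhere vanishing regular functions, modulo constants, form a finitely generated group (Rosenlicht, 1957).
- The real field with exponentiation and restricted analytic functions is o-minimal, and each definable set is a finite union of connected real-analytic manifolds (van den Dries and Miller, 1994). The frontier $\operatorname{cl}W\setminus W$ of a nonempty definable set $W$, in the Euclidean topology, has smaller dimension than $W$ (van den Dries, 1998, Chapter 4).

**Lemma 1** *Let $Y$ be irreducible and $T$ connected in the Euclidean topology. If the bilinear form $F$ has no zero on $T\times Y^\circ$, then the functions $F(x,\cdot)|_Y$, $x\in T$, are proportional.*

Proof: Their classes form a connected subset of a finite-dimensional projective space. By Rosenlicht's theorem this subset is countable, so it is a point. □

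**Lemma 2** *If $K\ge0$ and $K^\theta$ both have finite rank, where $\theta>0$ is irrational, then $K$ is elementary.*

Proof: Present $K$ and $K^\theta$ over the reals by $F$ and $G$. We may assume that the closure $Y$ of $\beta(B)$ is irreducible. Choose $y_1,\dots,y_n\in\beta(B)$ such that every quadratic form vanishing at these points vanishes on $Y$. The set of real $x$ with
$$F(x,y_i)\ge0,\qquad G(x,y_i)=F(x,y_i)^\theta\qquad(i=1,\dots,n)$$
is definable and contains $\alpha(A)$. Split it into finitely many connected analytic manifolds $W$, on each of which every $F(\cdot,y_i)$ is either positive or identically zero. It suffices to show that $F$ has rank at most one on $W\times Y$.

If all $F(\cdot,y_i)$ vanish on $W$, then $F^2$ vanishes on $W\times Y$. Otherwise, let $x(t)$ be a short analytic arc in $W$, extended holomorphically to a disc $\Delta$. The identity
$$F(x(t),y)\,\partial_tG(x(t),y)=\theta\,G(x(t),y)\,\partial_tF(x(t),y)$$
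holds for real $t$ and $y=y_i$. Being quadratic in $y$, it holds on $\Delta\times Y$.

Choose $Y^\circ$ on which $F(x(0),y)G(x(0),y)\ne0$, and let $y\in Y^\circ$. Comparing residues of logarithmic derivatives gives $\operatorname{ord}G=\theta\operatorname{ord}F$ at every $t\in\Delta$. Both orders are integers, so both are zero. By Lemma 1, the functions $F(x(t),\cdot)|_Y$ are proportional. Chains of such arcs connect any two points of $W$. □

**Lemma 3** *If $H\ge0$, and $H^i,H^j$ have finite rank for coprime $i,j\in\mathbb N$, then $H$ has finite rank.*

Proof: Present $H^i,H^j$ by $F,G$. We may assume that $X,Y$ are irreducible and $F\not\equiv0$, and we induct on $\dim X+\dim Y$. On $X\times Y$ we have $F^j=G^i$. If $mi+nj=1$, the rational function $h=F^mG^n$ satisfies $h^i=F$ and $h^j=G$.

Since $X^\circ\times Y^\circ$ is normal, $h$ is regular there. It thus belongs to $\mathbb C[X^\circ]\otimes\mathbb C[Y^\circ]$ and has finite rank. By coprimality it agrees with $H$. The remaining rows and columns lie over varieties of smaller dimension. □

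To see which roots can be taken, fix a presentation of $K$ by a form $F$ of rank $d$. Consider the pairs $(X,Y)$ of irreducible components of the two closures on which $F\not\equiv0$. For each pair, form the cross ratio
$$R=\frac{F(x,y)F(x',y')}{F(x,y')F(x',y)}\quad\text{on }X^2\times Y^2 .$$
Call $k\in\mathbb N$ *admissible* if, for every such pair, $R$ is the $k$-th power of a rational function.

**Lemma 4** *Let $K\ge0$ be presented as above.*

*(i) If $K^{1/k}$ has finite rank, then $k$ is admissible.*

*(ii) If $k$ is admissible, then $K=h^k$ for a complex kernel $h$ of finite rank.*

*(iii) If $F$ has rank at least two on some pair of components, the admissible numbers are the divisors of one number $g\le d-1$.*

Proof: (i) Append coordinates that present $K^{1/k}$ by a form $G$. The new closures have components $X',Y'$ dominating $X,Y$, and $F=G^k$ on $X'\times Y'$. The cross ratio $\rho$ of $G$ satisfies $\rho^k=R$.

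If $x_1,x_2\in X'$ lie over the same point, then $G(x_1,\cdot)$ and $G(x_2,\cdot)$ have the same $k$-th power on the irreducible variety $Y'$. They therefore differ by a constant factor, which cancels in $\rho$. The same holds in the other variables. Being constant on fibres, $\rho$ descends to a rational function on $X^2\times Y^2$.

(ii) It suffices to treat one pair of components. Fixing general $x',y'$ gives $F(x,y)=\lambda(x)\mu(y)\rho(x,y)^k$, with $\lambda,\mu$ linear and $\rho$ rational. Let $\tilde X,\tilde Y$ be the normalizations of $X,Y$ in the fields obtained by adjoining $\lambda^{1/k}$ and $\mu^{1/k}$. They are affine and map onto $X,Y$. On the normal variety $\tilde X\times\tilde Y$, the function $F$ has a rational $k$-th root, which must be regular. Choosing a lift of each $\alpha(a)$ and $\beta(b)$ defines $h$.

(iii) Take such a pair. Components of $\{F=0\}$ that fail to dominate both factors disappear when $X^\circ,Y^\circ$ are shrunk. By Lemma 1, some component $D$ dominates both. Let $e$ be the order of $F$ along $D$.

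At a general point of $D$ both projections are submersions, so a local equation of $D$ has nonzero differential along each factor. Hence there are holomorphic arcs with
$$F(x(s),y(t))=c(s+t)^e+\text{higher terms},\qquad c\ne0 .$$
The coefficients of $s^it^j$, $0\le i,j\le e$, form an antitriangular matrix with nonzero antidiagonal. This matrix factors through $F$, so $e+1\le d$.

The function $R$ has order $e$ along $D\times X\times Y$, so every admissible number divides $e$. Admissible numbers are closed under divisors and, by Bézout's identity, under least common multiples. □

**Lemma 5** *Let $K\ge0$ have finite rank and not be elementary. There is an integer $k\in\{g,g/2\}$ such that $K^s$, $s>0$, has finite rank exactly when $ks\in\mathbb N$.*

Proof: The set $S$ of such $s$ contains 1 and is closed under addition. By Lemma 2 it consists of rationals. If $i/j\in S$ is in lowest terms, Lemma 3 gives $1/j\in S$, and Lemma 4 gives $j\mid g$. By Lemma 3 again, these denominators are closed under least common multiples. Hence $S=\frac1k\mathbb N$ with $k\mid g$.

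Finally, write $K=h^g$ as in Lemma 4(ii). Then $K^{2/g}=h\bar h$ has finite rank, so $g\mid2k$. □

### 3.2 Proof of Theorem 1

Let $S=\{1/q:\dim\mathcal D_q<\infty\}$, and assume $S\ne\emptyset$. If two of its elements have irrational ratio, Lemma 2 makes $K$ elementary off a null set, and (c) holds. Otherwise $S$ is countable, so one null set serves all its elements. Lemma 5, applied to $K^s$ for any $s\in S$, gives (b).

For any HMM we have
$$P_{\bar a}=\sum_i\alpha_i(\bar a)Q_i, \tag{3}$$
where $Q_i$ is the output law from a reachable state $i$, and $\alpha_i(\bar a)$ is the probability of emitting $\bar a$ and arriving in $i$. If the HMM is unambiguous, the $Q_i$ with $\alpha_i(\bar a)>0$ are mutually singular. Hence
$$K(\bar a,\cdot)^s=\sum_i\alpha_i(\bar a)^s(dQ_i/d\nu)^s,$$
and (c) holds.

Conversely, in case (c) the kernel $K$ is elementary off a null set. The states in $\mathcal D_1$ are then covered by finitely many finite-dimensional vector sublattices of $L^1(\nu)$. Let $V_1\cup\dots\cup V_r$ be their *linear hull*, the smallest finite union of subspaces containing them. Each $V_i$ generates a finite-dimensional lattice $L_i$, which has a basis of probability densities with disjoint supports.

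By minimality of the hull, $\varphi_b$ maps $V_i$ into some $V_{\delta(i,b)}$. Since $\varphi_b$ commutes with absolute values, it maps $L_i$ into $L_{\delta(i,b)}$.

Take as hidden states the pairs $(i,f)$, with $f$ a basis density of $L_i$. From $(i,f)$, emit $b$ and move to $(\delta(i,b),f')$ with probability equal to the coefficient of $f'$ in $\varphi_bf$. These coefficients are nonnegative and sum to one by (1). The output law from $(i,f)$ is $f\nu$, so expanding $u_0$ in one $L_i$ gives an initial distribution that generates $P$. The past output determines $i$, and the future output determines $f$. □

## 4 Stationary Processes

**Theorem 2** *Let $P$ be stationary, and suppose that some $\mathcal D_q$ is finite-dimensional. Then its exponent is either $\infty$ or an integer at most $\ell^2-2$. In particular, $P$ has a finite-dimensional OOM.*

*Every $q\in\mathbb N$ is the exponent of a stationary process over $q+1$ symbols. Over two symbols, the finite exponents that occur are exactly 1 and 2.*

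The proof extracts from $P$ a solution of a Fermat equation in linear recurrence sequences, and then restricts the degree of that equation.

### 4.1 Backward states

Let $V=\mathcal D_q$ be finite-dimensional and contain the constant function 1. The latter is automatic if $P$ is stationary or if $q=1$.

Choose versions of a basis of $V$, and let $z(\omega)\in V^*$ be evaluation at $\omega$, written as a row vector. The support $Z$ of the law of $z$ under $\nu$ is compact, lies in the hyperplane $z1=1$, and spans $V^*$. Put $C=\mathbb R_{\ge0}Z$. Since
$$z(\omega)\varphi_b=J_b(\omega)^{1/q}z(b\omega)$$
almost everywhere, $C\varphi_b\subseteq C$.

The next lemma adapts the merging argument of Blackwell and Dubins (1962).

**Lemma 6** *For every $z\in Z$ there is a nonzero $x\in V$ such that the rank-one operator $xz$ is a limit of scalar multiples of operators $\varphi_{\bar x}$. Consequently, a finite union of subspaces that spans $V^*$ and is invariant under all $\varphi_b$ contains $Z$.*

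Proof: Put $T_n(\omega)=\nu[\bar x]^{-1/q}\varphi_{\bar x}$, where $\bar x$ is the length-$n$ prefix of $\omega$. Then $\|T_n(\omega)1\|_q=1$. If $f_n$ is the conditional expectation of $f\in V$ given that prefix, then
$$\int\|T_n(\omega)f-f_n(\omega)T_n(\omega)1\|_q^q\,d\nu(\omega)=\|f-f_n\|_q^q\longrightarrow0 .$$
Along a subsequence, for almost every $\omega$, we therefore have $T_n(\omega)-(T_n(\omega)1)z(\omega)\to0$ on $V$. Any limit point $x$ of $T_n(\omega)1$ serves for $z(\omega)$. Compactness extends the claim to all of $Z$.

For the consequence, choose $y$ in the union with $yx\neq0$. Then $(yx)z$ belongs to the union. □

**Lemma 7** *If $Z$ is infinite, there are $z\in C$ and a word $\bar y$ such that the vectors $z\varphi_{\bar y}^{\,n}$ span infinitely many distinct lines.*

Proof: Suppose not. Write the linear hull of $C$ irredundantly as $W_1\cup\dots\cup W_r$. Its largest dimension is $m\ge2$. Form a graph on the $m$-dimensional $W_i$, with an edge labelled $b$ from $W_i$ to $W_j$ whenever $W_i\varphi_b=W_j$.

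A loop at $W_i$ induces an invertible map $T$. By assumption, every nonzero point of $C\cap W_i$ is an eigenvector of a power of $T$. Over $\mathbb C$, each eigenspace of a power is a sum of eigenspaces of $T$, so only finitely many occur. By minimality of the hull, one of them is all of $W_i$. Thus $T$ has finite order in $PGL(W_i)$.

The loops therefore induce a torsion subgroup of $PGL(W_i)$. It is finitely generated, being the image of the fundamental group of a strongly connected component of the graph. By Schur's theorem that finitely generated torsion linear groups are finite, it is finite. Hence the paths of the graph induce only finitely many projective maps.

Take as *seeds* all subspaces $W_i\varphi_b$ of dimension less than $m$, and finitely many lines through points of $Z$ that span $V^*$. For each seed contained in a vertex, add its images along all paths from that vertex. The result is a finite union of subspaces of dimension less than $m$.

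This union is invariant, because a further letter either prolongs the path or leads into a seed. By Lemma 6 it contains $Z$, contrary to the choice of $m$. □

### 4.2 A Fermat equation

Stationarity says that $P_{\bar x}=\sum_bP_{b\bar x}$. By continuity, for all $z\in C$,
$$zu_{\bar x}\ge0,\qquad (zu_{\bar x})^q=\sum_{b\in O}(zu_{b\bar x})^q. \tag{4}$$

**Lemma 8** *Let $h_0,\dots,h_\ell$ be nonnegative LRS with $h_0^q=h_1^q+\dots+h_\ell^q$. Suppose that some ratio $h_b/h_0$ takes infinitely many values. Then $q$ is rational. If $q$ is an integer, then $q\le\ell^2-2$.*

Proof: Pass to an arithmetic progression on which the ratio still takes infinitely many values and the phases of the nonzero characteristic roots generate a torsion-free group. For large $n$ we then have $h_b(n)=H_b(n,n\vartheta)$. Here $\vartheta_1,\dots,\vartheta_m,2\pi$ are rationally independent, and $H_b(t,\phi)$ is a real-valued finite linear combination of functions
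$$t^je^{\gamma t}e^{i\langle k,\phi\rangle}\qquad(\gamma\in\mathbb R,\ k\in\mathbb Z^m).$$

Let $W\subseteq(0,\infty)\times[0,2\pi]^m$ be the definable set where all $H_b\ge0$ and $H_0^q=\sum_{b\ge1}H_b^q$. After the substitution $t\mapsto1/t$, its frontier contains $\{0\}\times[0,2\pi]^m$, by Kronecker's theorem. So $\dim W=m+1$, and $W$ has interior.

Discard identically zero terms and restrict to a general real line through this interior. The $H_b$ become exponential polynomials in one variable, positive on an interval $I$. The functions $w_b=(H_b/H_0)^q$, $b\ge1$, sum to one on $I$ and are not all constant.

Suppose that $q$ is irrational. Analytic continuation around a point $t_0\in\mathbb C$ multiplies $w_b$ by
$$\zeta_b=\exp\bigl(2\pi iq\operatorname{ord}_{t_0}(H_b/H_0)\bigr).$$
Thus $\sum\zeta_bw_b=1=\sum w_b$ on $I$, and positivity forces every $\zeta_b=1$. All the orders therefore vanish, so $H_b/H_0$ is a zero-free entire function of order at most one. By Hadamard's factorization theorem, $w_b=c_be^{\gamma_bt}$, and $\gamma_b$ is real. Differentiating twice gives $\sum\gamma_b^2w_b=0$. Hence all $w_b$ are constant, a contradiction.

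For integer $q$ we use the Wronskian argument for Waring's problem over function fields (Newman and Slater, 1979; Gundersen and Hayman, 2004). The $H_b$ are Laurent polynomials in finitely many algebraically independent functions $t,e^{\lambda_1t},e^{\lambda_2t},\dots$. Clear denominators and restrict these variables to a general line. This gives univariate polynomials $p_b$ with the same equation and the same proportionalities.

Collect proportional terms. There is a class not containing $p_0$, and its coefficient is positive, so a nontrivial relation remains. Choose a minimal relation among pairwise nonproportional $p_b^q$ and remove any common factor. It has $l+1$ terms, where $2\le l\le\ell$. Let $D\ge1$ be the largest degree of the $p_b$ involved, and $\Sigma\le(l+1)D$ the sum of their degrees.

The Wronskians of any $l$ of the terms are nonzero and mutually proportional. Omitting, at each point, a term that does not vanish there shows that they have at least $(q-l+1)\Sigma$ zeros, counted with multiplicity. Omitting a term of largest degree shows that their degree is less than $q(\Sigma-D)$. Hence
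$$qD<(l-1)\Sigma\le(l^2-1)D,$$
and $q\le\ell^2-2$. □

**Lemma 9** *If $P$ is stationary and $\dim\mathcal D_{1/n}<\infty$ for some $n\in\mathbb N$, then $\dim\mathcal D_1<\infty$.*

Proof: Take $q=1/n$, and put $\kappa_{\bar a}(z)=(zu_{\bar a})^{1/n}$ on $Z$. Then $K(\bar a,\omega)=\kappa_{\bar a}(z(\omega))$ almost everywhere, and (4) gives $\sum_{\bar a\in O^m}\kappa_{\bar a}=1$ for every $m$.

Let $Z'\subseteq Z$ have irreducible Zariski closure $Y$, and fix $Y^\circ$. By induction on dimension, it suffices to show that the $\kappa_{\bar a}$ span a finite-dimensional space on $Z'\cap Y^\circ$. For fixed $m$, consider
$$\Gamma=\Bigl\{(y,(t_{\bar a})_{\bar a\in O^m}):\ y\in Y,\ \ t_{\bar a}^n=yu_{\bar a},\ \ \sum t_{\bar a}=1\Bigr\}.$$
This variety is finite over $Y$. Over $z\in Z'$ we have $|t_{\bar a}|=\kappa_{\bar a}(z)$, and equality in the triangle inequality forces $t_{\bar a}=\kappa_{\bar a}(z)$.

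Since $Z'$ is dense, the general fibre is a single point. So $\Gamma\to Y$ has a rational section $(\rho_{\bar a})$. As $\rho_{\bar a}^n=yu_{\bar a}$, the section is regular on $Y^\circ$, and it equals $(\kappa_{\bar a})$ on $Z'\cap Y^\circ$.

On a normal projective completion of $Y^\circ$, one effective divisor bounds the poles of all linear functions of $y$. It therefore bounds the poles of all $\rho_{\bar a}$, for all $m$. Such functions form a finite-dimensional space. □

### 4.3 Proof of Theorem 2

Suppose the exponent is finite, and let $q$ equal it. Then $Z$ is infinite, since otherwise $K$ would have finitely many distinct columns off a null set. Take $z,\bar y$ from Lemma 7, and let $z_n\in Z$ be the normalization of $z\varphi_{\bar y}^{\,n}$.

The states span $V$, so $z_nu_{\bar a}$ takes infinitely many values for some $\bar a$. Since $z_nu_0=1$, a shortest such word has the form $c\bar x$, and $z_nu_{\bar x}$ takes only finitely many values. By (4), Lemma 8 applies to
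$$h_0(n)=z\varphi_{\bar y}^{\,n}u_{\bar x},\qquad h_b(n)=z\varphi_{\bar y}^{\,n}u_{b\bar x}\quad(b\in O).$$
Hence $q$ is rational. By Theorem 1, some $\mathcal D_{1/n}$ is finite-dimensional, and by Lemma 9 so is $\mathcal D_1$. Theorem 1 now makes $q$ an integer, and Lemma 8 gives $q\le\ell^2-2$.

For the examples, suppose that nonnegative LRS satisfy
$$h_0(n)^q=h_0(n+1)^q+\sum_{j=1}^{\ell-1}h_j(n)^q, \tag{5}$$
where $h_0(0)=1$ and $h_0$ decays exponentially. Concatenate independent blocks $b_ja^n$, drawn with probabilities $h_j(n)^q$. Let $Q$ be the law started at the beginning of a block, and let $P$ be its stationary version. Every $P_{\bar a}$ is a multiple of a measure
$$\sum_kh_j(i+k)^q\,\delta_{a^k}\otimes Q,$$
with $j=0$ if $\bar a=a^i$, and $j\geq1$ if $\bar a$ ends in $b_ja^i$. Thus $\mathcal D_q$ is finite-dimensional, and $\mathcal D_{Nq}$ can be so only if $h_0^{1/N}$ is an LRS.

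Given $q\in\mathbb N$, let $E_j$ be the quadratic form $(x+y)^2+y^2$ rotated by $\pi j/(q+1)$. On the unit circle, $E_0^q$ is a trigonometric polynomial of degree $q$ in twice the angle. Summing over the rotations leaves only its constant term, so
$$(x^2+y^2)^q=c^q\sum_{j=0}^qE_j(x,y)^q$$
for some $c>0$. Evaluation at $(1,0)$ shows $c<1$. Therefore
$$h_0(n)=c^n(n^2+1),\qquad h_j(n)=c^{n+1}E_j(n,1)$$
solve (5) with $\ell=q+1$. By (2), $(n^2+1)^{1/N}$ is not an LRS for $N\ge3$. Nor is it for $N=2$, since $\sqrt{n^2+1}-n\sim1/(2n)$. The exponent is exactly $q$.

It remains to realize exponent 2 over two symbols. Appendix A solves (5) for $q=\ell=2$ with $h_0(2n)\sim C\lambda^nn^{10}$. By (2), $h_0^{1/3}$ is not an LRS. The exponent is thus finite, even and at most 2. □

## 5 On Computing the Exponent

The inputs in this section are OOMs with real algebraic entries, promised to describe a process. Stationarity is not assumed.

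**Theorem 3** *Let the input have minimal dimension $d$.*

*(i) It is decidable whether the exponent is infinite. If it is finite, one can compute an integer $g\le d-1$ such that the exponent is an integer equal to $g$ or $g/2$.*

*(ii) If the process has an HMM and finite exponent, the exponent equals $g$.*

*(iii) For fixed $q\in\mathbb N$, the property $\dim\mathcal D_q<\infty$ is decidable if $q$ is odd. It is undecidable if $q$ is even, even for processes promised to have a finite-dimensional NOOM.*

The exponent $d-1$ is attained by $\pi_n\propto2^{-n}(n+1)^{d-1}$ in Subsection 2.2.

Proof: (i) Linear algebra computes the minimal OOM, which is isomorphic to $(\mathcal D_1,\{\varphi_b\},u_0)$. Present $K$ by $F(x,y)=yx$ at the points $u_{\bar a}$ and $z(\omega)\in Z$. Adjoin all positive multiples of these points, which changes the rank of no power of $K$. The closures are then the Zariski closures $\hat X$ of the cone over the states and $\hat Y$ of $C$. Deleting further null sets does not change them.

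The Zariski closure of a semigroup generated by finitely many matrices with algebraic entries is computable (Hrushovski et al., 2018). Let $\mathcal M$ be this closure for the generators $I$, $2I$ and $\varphi_b$. Then $\hat X$ is the closure of $\mathcal Mu_0$, and
$$\hat Y=\{y:\ xy\in\mathcal M\text{ for some }x\ne0\}. \tag{6}$$
Indeed, the right side is a cone, and it is closed because $x$ ranges over a projective space. It contains $Z$ by Lemma 6. Conversely, $\hat Y\mathcal M\subseteq\hat Y$ and $\hat Y$ spans the dual space. If $xy\in\mathcal M$, choosing $y'\in\hat Y$ with $y'x\ne0$ therefore shows $y\in\hat Y$.

Elimination and primary decomposition now compute the components of $\hat X$ and $\hat Y$. By Lemma 4, the exponent is infinite exactly when $F$ has rank at most one on every pair, which is a polynomial identity test.

Otherwise we test each $k\le d-1$ for admissibility. The function $R$ is a $k$-th power exactly when the cover $t^k=R$, over the set where its four factors are nonzero, has $k$ irreducible components. This yields $g$, and Lemma 5 applies.

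(ii) By (3), $K=\sum_i\alpha_i\beta_i$ with nonnegative factors. By Lemma 4(ii), $K=h^g$ for a complex kernel $h$ presented by a form $G$. Combine the two presentations. On the product of the resulting closures,
$$G(x,y)^g=\sum_ix_iy_i,$$
where $x_i,y_i$ are the coordinates belonging to $\alpha_i,\beta_i$.

In each closure, keep the points where these coordinates are real and nonnegative. Partition them according to which of these coordinates vanish, and then into connected components. The sets are semialgebraic, so there are finitely many pieces.

On a product of two pieces, $G^g$ is identically zero or everywhere positive. In the latter case $G/|G|$ is continuous with values in the $g$-th roots of unity, so it is constant. Thus $K^{1/g}=|h|$ is a constant multiple of $h$ on each of finitely many rectangles, and has finite rank.

(iii) An odd $q$ divides a finite exponent exactly when it divides $g$. This gives decidability.

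For even $q$, take an instance of Post's correspondence problem, given by two morphisms into $\{1,2\}^*$. Add letters $\mathsf p,\mathsf m$ that both morphisms erase. Let $e(\bar v)$ be the difference of the base-3 values of the two images of $\bar v$, and let $\chi$ be the indicator of $\{\mathsf p,\mathsf m\}^*$. The function
$$f(\bar v)=\bigl(e(\bar v)^2+\chi(\bar v)\bigr)2^{|\bar v|}+|\bar v|_{\mathsf p}-|\bar v|_{\mathsf m}$$
has a computable rational matrix representation, since such functions are closed under sums and products.

If the instance has no solution, then $f>0$, so $|f|$ has finite Hankel rank. If $\bar w$ is a solution, then $|f(\bar w\mathsf p^i\mathsf m^j)|=|i-j|$, which has infinite rank.

Take a minimal representation $f(\bar v)^{q/2}=\lambda A_{\bar v}v_0$. For a sufficiently small, computable rational $c>0$,
$$\|v\|^2:=\sum_{\bar x}c^{2|\bar x|}(\lambda A_{\bar x}v)^2$$
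is a positive definite quadratic form with computable rational coefficients. Add an orthogonal coordinate $t$ and two letters $\#,\flat$, and set
$$\psi_a(v,t)=(cA_av,0),\qquad \psi_\#(v,t)=(0,\lambda v),\qquad \psi_\flat(v,t)=(0,t).$$
The squared norms of the images sum to $\|v\|^2+t^2$. With initial state proportional to $(v_0,0)$ this is a NOOM, and Kronecker squaring turns it into a rational OOM.

It emits $\bar v\#\flat\flat\cdots$ with probability proportional to $c^{2|\bar v|}f(\bar v)^q$. Up to row and column scalings, $K^{1/q}$ consists of the Hankel matrix of $|f|$ and one block of rank one. So $\dim\mathcal D_q<\infty$ exactly when the instance has no solution. □

## 6 Conclusion

The minimal OOM and the canonical NOOM are two members of one family, and a single exponent determines which members are finite-dimensional. Without stationarity, any exponent is possible. For stationary binary processes, the first and second powers are the only finite exponents.

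The canonical NOOM is finite-dimensional exactly when the exponent is an even integer or infinite. This is the class on which the correctness argument for the learning algorithm of Zhao and Jaeger applies. It excludes their probability clock, and membership in it is undecidable, although it is decidable for HMMs.

Our results concern the canonical construction and do not classify the processes that have some other finite NOOM. Two further problems remain open.

- For $\ell\ge3$, the largest finite stationary exponent is only located between $\ell-1$ and $\ell^2-2$.
- For stationary binary OOMs, Theorem 3 leaves open whether the finite exponents 1 and 2 can be distinguished algorithmically.

## A A Stationary Binary Process of Exponent 2

We construct nonnegative LRS with $h_0(n)^2=h_0(n+1)^2+h_1(n)^2$. The tool is the following identity. If $U=\alpha A^2+(1-\alpha)B^2$ with $0<\alpha<1$, and $c=2\sqrt{\alpha(1-\alpha)}$, then
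$$U^2-(cAB)^2=\bigl(\alpha A^2-(1-\alpha)B^2\bigr)^2. \tag{7}$$
We apply it twice, so that the two steps together translate a polynomial.

For $r\in[2/3,1]$, put
$$\xi=\frac{1/r-r}{10},\qquad \eta=2\xi,\qquad \zeta=r+3\xi,\qquad v=23-\xi^2 .$$
The quantity $(v+\zeta^2)^2-52(v-\zeta^2)+576$ equals $-95/12$ at $r=2/3$ and $8$ at $r=1$. Fix $r\in(2/3,1)$ at which it vanishes. Define
$$m(x)=x^2+v,\qquad m_1(x)=x^2+16,\qquad m_2(x)=x^2+36 .$$

*First step.* Let $A_1=m_1$, $A_1'=m_2$, and
$$U_1=m(x-\zeta)m(x+\zeta)=x^4+2(v-\zeta^2)x^2+(v+\zeta^2)^2 .$$
Define $\alpha_1$ by $v-\zeta^2=36-20\alpha_1$. Since $21<v-\zeta^2<23$, we have $0<\alpha_1<1$. The choice of $r$ gives $(v+\zeta^2)^2=1296-1040\alpha_1$. Hence
$$U_1=\alpha_1A_1^2+(1-\alpha_1)A_1'^2 .$$

*Second step.* Let $M=x^2-\eta x+24$ and $N=2x+4\eta$. Then
$$U_2:=m_1(x)m_2(x-\eta)=M^2+N^2 .$$
Using $10r\xi=1-r^2$, we find
$$A_2:=M-rN=m(x-\zeta+\eta),\qquad A_2':=M+N/r=m(x+\zeta+3\eta).$$
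With $\alpha_2=1/(1+r^2)$, it follows that $U_2=\alpha_2A_2^2+(1-\alpha_2)A_2'^2$.

Now set
$$S_0(x)=m_2(x-\eta)\,m(x-\zeta)\,m(x+\zeta)\,m(x+\zeta+\eta)\,m(x+\zeta+2\eta)$$
and $S_1=S_0A_1A_1'/U_1$. Inspection of the factors shows that $U_1\mid S_0$, that $U_2\mid S_1$, and that
$$(S_1A_2A_2'/U_2)(x)=S_0(x+\eta).$$

Put $c_i=2\sqrt{\alpha_i(1-\alpha_i)}$ and $\lambda=c_1c_2$. Since $r\neq1$, we have $\lambda<1$. Define the positive LRS
$$h_0(2n)=\lambda^n\frac{S_0(n\eta)}{S_0(0)},\qquad h_0(2n+1)=c_1\lambda^n\frac{S_1(n\eta)}{S_0(0)} .$$
By (7), each of $h_0(2n)^2-h_0(2n+1)^2$ and $h_0(2n+1)^2-h_0(2n+2)^2$ equals $\lambda^{2n}$ times the square of a real polynomial in $n$. A real polynomial has eventually constant sign, so the nonnegative square roots form an LRS $h_1$. Finally, $\deg S_0=10$ gives $h_0(2n)\sim C\lambda^nn^{10}$, as required in Subsection 4.3.
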